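# A Short Proof of the Stochastic Maximum Principle for General Mean-Field Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the maximum principle of Buckdahn, Li and Ma (Appl Math Optim 74:507–534, 2016) for McKean–Vlasov dynamics with a controlled diffusion coefficient and a control set that need not be convex. As in that work, the coefficients have bounded, Lipschitz derivatives, and no regularity in the control is required. We perturb the optimal control on a short time interval and on an event of small probability. One Gronwall estimate and one application of Itô's formula then suffice. The proof uses no variational equation, no additional adjoint equation, and neither of the derivatives $\partial_\mu^2$ and $\partial_x\partial_\mu$. The second order adjoint equation is taken in its corrected form, and we show by an example that the statement is false for the form originally printed.

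**Keywords** Stochastic control · Maximum principle · McKean–Vlasov equation · Spike variation

**Mathematics Subject Classification** 93E20 · 60H30 · 60H10

## 1 Introduction

This paper concerns necessary conditions of optimality for the controlled McKean–Vlasov equation

$$
dX^u_t=b(t,X^u_t,\mathbb P_{X^u_t},u_t)\,dt+\sigma(t,X^u_t,\mathbb P_{X^u_t},u_t)\,dW_t,\qquad X^u_0=x_0, \tag{1.1}
$$

with the cost

$$
J(u)=\mathbb E\Big[\int_0^T f(t,X^u_t,\mathbb P_{X^u_t},u_t)\,dt+h(X^u_T,\mathbb P_{X^u_T})\Big]. \tag{1.2}
$$

Here $W$ is a Brownian motion, $\mathbb P_\xi$ is the law of $\xi$, and the control takes values in a set $U$ which need not be convex.

For coefficients that do not depend on the law, the problem was solved by Peng [11]. Changing the control during a time $\varepsilon$ moves the state by $\sqrt\varepsilon$, so the cost has to be expanded to second order, and a second adjoint process appears. Buckdahn, Djehiche and Li [1] treated dependence on the mean, and Buckdahn, Li and Ma [2, Theorem 3.5] treated general dependence on the law.

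The difficulty specific to the mean-field case is that the expansion contains products of two independent copies of the state perturbation. A priori these are of order $\varepsilon$, like the main term, and Peng's second adjoint process does not absorb them. Two ways of handling them are known.

- In [2] they are shown to be $o(\varepsilon)$. This rests on a refined estimate of the first order variational process [2, Proposition 4.3], proved with stochastic exponentials and martingale representation. For delay equations depending on the mean, Guatteri, Masiero and Wessels [6] obtain an estimate of this kind from a family of operator-valued backward SDEs (BSDEs), and need no second derivative in the mean.
- Spille and Stannat [12] avoid that estimate by dualizing these products with a third adjoint equation, a conditional McKean–Vlasov BSDE on a product space.

All of these proofs introduce first and second order variational equations and expand the state to second order.

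Our proof needs none of this. We change the control only on $[s,s+\varepsilon)\times A$, where $A\in\mathcal F_s$ has probability $\alpha$. The resulting change $D$ of the state satisfies

$$
\|D_t\|_6\le C\varepsilon^{1/2}\alpha^{1/6},\qquad \mathbb E|D_t|\le C\varepsilon^{1/2}\alpha. \tag{1.3}
$$

Both bounds come from the usual stability estimate for SDEs, with a weight inserted. Each troublesome product contains a factor $\mathbb E|D_t|$, and so contributes $O(\varepsilon\alpha^{7/6})$. We make no attempt to show that this error is $o(\varepsilon)$. The main term is additive in $A$ and the error is superlinear in $\mathbb P(A)$, so the error disappears when $A$ is cut into small pieces.

Several ingredients have precedents. Spikes on sets $[s,s+\varepsilon)\times A$ are the usual means of obtaining a pointwise condition; see, e.g., [6]. The idea of letting only a small part of the population deviate is used by Höfer and Soner [7], who mix two controls by a biased coin flip to relate mean-field control to potential games. In the classical setting, Mou and Yong [9] and Ma, Meng and Tang [8] work from a direct representation of the difference of two costs, as we do. What appears to be new is the use of (1.3) and of the subdivision of $A$ in place of the refined estimate and the third adjoint equation.

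One point about the statement must be made at the outset. The second order adjoint equation printed as (3.13) in [2] contains mean-field terms that have to be deleted. With them, the assertion of [2, Theorem 3.5] is false (Example 3.5 below). We prove the theorem with the corrected equation, under assumptions weaker than those of [2]. The corrected equation is not ours: up to sign conventions it is equation (25) of [12], and a modification of the printed equation is also used in [5].

Section 2 collects the standard facts we need, and Section 3 states the theorem. Section 4 proves (1.3), Section 5 expands the cost, and Section 6 carries out the subdivision.

## 2 Preliminaries

We use the setting of [2]. The complete probability space $(\Omega,\mathcal F,\mathbb P)$ carries a Brownian motion $W$ and an independent $\sigma$-field $\mathcal F_0$ that supports a uniformly distributed random variable. The filtration $\mathbb F=\{\mathcal F_t\}$ is the augmentation of $\{\mathcal F_0\vee\mathcal F^W_t\}$. As in [2], all processes are written as one-dimensional. Remark 6.1 gives the changes of notation for higher dimensions.

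We write $\|\cdot\|_k$ for the norm of $L^k(\mathbb P)$. Let $\mathcal S^k$ be the space of continuous adapted processes $Y$ with $\mathbb E\sup_{t\le T}|Y_t|^k<\infty$, and $\mathcal H^2$ the space of progressively measurable $Z$ with $\mathbb E\int_0^T|Z_t|^2dt<\infty$. A tilde marks the copy of a random variable on a second copy $\tilde\Omega$ of $\Omega$, and $\tilde{\mathbb E}$ integrates over $\tilde\Omega$ only.

Let $\mathcal P_2(\mathbb R)$ be the space of probability measures with finite second moment, equipped with the Wasserstein distance $W_2$. Recall that $W_2(\mathbb P_\xi,\mathbb P_{\xi'})\le\|\xi-\xi'\|_2$. A function $g$ on $\mathcal P_2(\mathbb R)$ has the Lions derivative $\partial_\mu g(\mu;y)$ if the map $\xi\mapsto g(\mathbb P_\xi)$ is Fréchet differentiable on $L^2(\mathbb P)$ with gradient $\partial_\mu g(\mathbb P_\xi;\xi)$; see [4]. If $\partial_\mu g$ is bounded and Lipschitz, the fundamental theorem of calculus gives

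$$
g(\mathbb P_{\xi+\eta})-g(\mathbb P_\xi)=\int_0^1\tilde{\mathbb E}\big[\partial_\mu g(\mathbb P_{\xi+\lambda\eta};\tilde\xi+\lambda\tilde\eta)\,\tilde\eta\big]\,d\lambda,\qquad \xi,\eta\in L^2(\mathbb P). \tag{2.1}
$$

To define the adjoint processes we use the basic existence theorem for BSDEs ([10], and [3, Theorem 3.1] in the mean-field case). Let $g(t,\omega,\tilde\omega,y,z,\tilde y,\tilde z)$ be progressively measurable, uniformly Lipschitz in its last four variables, and square integrable in $(t,\omega,\tilde\omega)$ when these variables vanish. Then, for $\xi\in L^2(\mathcal F_T)$, the equation

$$
dY_t=-\tilde{\mathbb E}\big[g(t,Y_t,Z_t,\tilde Y_t,\tilde Z_t)\big]dt+Z_t\,dW_t,\qquad Y_T=\xi, \tag{2.2}
$$

has a unique solution in $\mathcal S^2\times\mathcal H^2$.

## 3 Problem Formulation

Let $U\subseteq\mathbb R$ be non-empty. Let $b,\sigma,f:[0,T]\times\mathbb R\times\mathcal P_2(\mathbb R)\times U\to\mathbb R$ and $h:\mathbb R\times\mathcal P_2(\mathbb R)\to\mathbb R$ be measurable, together with the derivatives named below. In the following assumptions $\phi(x,\mu)$ is any of $b(t,x,\mu,u)$, $\sigma(t,x,\mu,u)$, $f(t,x,\mu,u)$, $h(x,\mu)$, and the constant $L$ does not depend on $(t,u)$.

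**Assumption 3.1** *The derivatives $\partial_x\phi(x,\mu)$ and $\partial_\mu\phi(x,\mu;y)$ exist and are bounded by $L$, and $\partial_\mu\phi$ is $L$-Lipschitz in $(x,\mu,y)$.*

**Assumption 3.2** *The derivatives $\partial_{xx}\phi$ and $\partial_y\partial_\mu\phi$ exist and are bounded by $L$. The first is $L$-Lipschitz in $x$, and the second is $L$-Lipschitz in $y$.*

These conditions are contained in Assumptions 3.2 and 3.3 of [2], which also require $\partial_\mu^2\phi$ and the mixed derivatives in $(x,\mu)$. By (2.1) and Assumption 3.1,

$$
|\phi(x,\mathbb P_\xi)-\phi(x',\mathbb P_{\xi'})|\le L\big(|x-x'|+\mathbb E|\xi-\xi'|\big). \tag{3.1}
$$

It will matter that the $L^1$ norm, and not the $L^2$ norm, appears on the right.

A control is *admissible* if it is a $U$-valued process $u\in\mathcal H^2$ for which the problem makes sense, that is, (1.1) has a solution $X^u\in\mathcal S^2$ and the running cost in (1.2) is integrable. The solution is unique by (3.1). These two requirements are implicit in [2]. They hold automatically if, for instance, $|b|+|\sigma|+|f|\le C(1+|u|)$ at $(x,\mu)=(0,\delta_0)$, but we impose no growth condition.

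Let $u^*$ minimize $J$ over the admissible controls, and put $X^*=X^{u^*}$ and $\mu_t=\mathbb P_{X^*_t}$. For $\phi=b,\sigma,f$ we denote by $\phi_x(t)$ and $\phi_{xx}(t)$ the derivatives at $(t,X^*_t,\mu_t,u^*_t)$, and we set

$$
\tilde\phi_\mu(t)=\partial_\mu\phi(t,X^*_t,\mu_t,u^*_t;\tilde X^*_t),\qquad 
\tilde\phi_{y\mu}(t)=\partial_y\partial_\mu\phi(t,X^*_t,\mu_t,u^*_t;\tilde X^*_t).
$$

The same notation is used for $h$ at $t=T$.

**The Hamiltonian** Define

$$
H(t,x,\mu,u,p,q)=b(t,x,\mu,u)\,p+\sigma(t,x,\mu,u)\,q-f(t,x,\mu,u).
$$

Given processes $(p,q)$, write $\theta_t=(t,X^*_t,\mu_t,u^*_t,p_t,q_t)$ and

$$
\begin{aligned}
H^{(1)}_t&=\partial_xH(\theta_t)+\tilde{\mathbb E}[\partial_\mu H(\tilde\theta_t;X^*_t)],
& h^{(1)}&=h_x(T)+\tilde{\mathbb E}[\partial_\mu h(\tilde X^*_T,\mu_T;X^*_T)],\\
H^{(2)}_t&=\partial_{xx}H(\theta_t)+\tilde{\mathbb E}[\partial_y\partial_\mu H(\tilde\theta_t;X^*_t)],
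& h^{(2)}&=h_{xx}(T)+\tilde{\mathbb E}[\partial_y\partial_\mu h(\tilde X^*_T,\mu_T;X^*_T)].
\end{aligned}
$$

**First order adjoint equation** This is the linear mean-field BSDE

$$
dp_t=-H^{(1)}_t\,dt+q_t\,dW_t,\qquad p_T=-h^{(1)}. \tag{3.2}
$$

**Second order adjoint equation** Once $(p,q)$ is known, this is the classical linear BSDE

$$
dP_t=-\big\{2b_x(t)P_t+\sigma_x(t)^2P_t+2\sigma_x(t)Q_t+H^{(2)}_t\big\}dt+Q_t\,dW_t,\qquad P_T=-h^{(2)}. \tag{3.3}
$$

Both equations are of the form (2.2), because the derivatives are bounded and

$$
|H^{(2)}_t|\le C(1+|p_t|+|q_t|+\mathbb E|p_t|+\mathbb E|q_t|).
$$

Hence each has a unique solution in $\mathcal S^2\times\mathcal H^2$.

**Theorem 3.3** (Stochastic Maximum Principle) *Let Assumptions 3.1 and 3.2 hold, let $(u^*,X^*)$ be optimal, and let $(p,q),(P,Q)\in\mathcal S^2\times\mathcal H^2$ be the solutions of (3.2) and (3.3). Then for every $v\in U$ and a.e. $t\in[0,T]$ we have, $\mathbb P$-a.s.,*

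$$
\begin{aligned}
&H(t,X^*_t,\mu_t,v,p_t,q_t)-H(t,X^*_t,\mu_t,u^*_t,p_t,q_t)\\
&\qquad+\tfrac12P_t\big[\sigma(t,X^*_t,\mu_t,v)-\sigma(t,X^*_t,\mu_t,u^*_t)\big]^2\le0.
\end{aligned} \tag{3.4}
$$

**Remark 3.4** (i) If $b,\sigma,f$ are continuous in the control, the exceptional set can be chosen independently of $v$, by applying the theorem on a countable dense subset of $U$.

(ii) Equation (3.2) and inequality (3.4) are (3.11) and (3.15) of [2]. Equation (3.13) of [2] differs from (3.3): for $\phi=b,\sigma$ it has

$$
\phi_x(t)+\tilde{\mathbb E}\big[\partial_\mu\phi(t,\tilde X^*_t,\mu_t,\tilde u^*_t;X^*_t)\big]
$$

in place of $\phi_x(t)$. The following example shows that the added terms cannot be kept.

**Example 3.5** Let $U$ be a bounded set containing $0$ and $1$, let $x_0=0$, and take

$$
b=\sin\Big(\int y\,\mu(dy)\Big),\qquad \sigma=u,\qquad f=\tfrac12u^2,\qquad h=\cos x .
$$

All the assumptions of [2] hold. For any control, $a(t)=\mathbb E X^u_t$ solves $a'=\sin a$ with $a(0)=0$, and therefore vanishes. Thus $X^u_t=\int_0^tu_r\,dW_r$, and

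$$
J(u)=\mathbb E\big[\tfrac12(X^u_T)^2+\cos X^u_T\big]\ge1=J(0).
$$

So $u^*=0$ is optimal, with $X^*=0$, $p=q=0$, $H^{(2)}=0$ and $P_T=1$. For $v=1$, inequality (3.4) says that $P_t\le1$. Equation (3.3) gives $P\equiv1$, as it should. Equation (3.13) of [2] reads $dP_t=-2P_t\,dt+Q_t\,dW_t$, and gives $P_t=e^{2(T-t)}>1$ for every $t<T$.

## 4 Localized Spike Variations

Assumptions 3.1 and 3.2 hold from now on. Fix $v\in U$ and $N\ge1$. For $\phi=b,\sigma,f$ put

$$
\delta\phi(t)=\phi(t,X^*_t,\mu_t,v)-\phi(t,X^*_t,\mu_t,u^*_t),
$$

and consider the progressively measurable set

$$
\Gamma_N=\{(t,\omega):|\delta b(t)|+|\delta\sigma(t)|+|\delta f(t)|\le N\}.
$$

Below, $C$ denotes constants that depend only on $L$, $T$ and $N$, and $O(a)$ denotes a quantity whose absolute value is at most $Ca$.

Let $0\le s<s+\varepsilon\le T$, and let $A\in\mathcal F_s$ have probability $\alpha>0$. Define

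$$
S=\big([s,s+\varepsilon)\times A\big)\cap\Gamma_N,\qquad u^S=v\,\mathbf 1_S+u^*\,\mathbf 1_{S^c}.
$$

The state associated with $u^S$ is $X^*+D$, where

$$
dD_t=\Delta b(t)\,dt+\Delta\sigma(t)\,dW_t,\qquad D_0=0, \tag{4.1}
$$

and

$$
\Delta\phi(t)=\phi(t,X^*_t+D_t,\mathbb P_{X^*_t+D_t},u^S_t)-\phi(t,X^*_t,\mu_t,u^*_t).
$$

We define $\Delta h$ in the same way at $t=T$.

By (3.1), the coefficients of (4.1) are Lipschitz in $D$. At $D=0$ they are bounded by $N\mathbf 1_S$. Picard iteration therefore gives a unique solution $D\in\mathcal S^6$, and $D=0$ on $[0,s]$. With $m_t=\mathbb E|D_t|$, inequality (3.1) also gives

$$
|\Delta\phi(t)|\le L(|D_t|+m_t)+N\mathbf 1_S(t),\qquad \phi=b,\sigma,f. \tag{4.2}
$$

In particular $u^S$ is admissible. The following is the only estimate on the state that we need.

**Proposition 4.1** *For all $t\in[0,T]$,*

$$
\|D_t\|_6\le C\varepsilon^{1/2}\alpha^{1/6},\qquad m_t\le C\varepsilon^{1/2}\alpha .
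$$

*Proof* Let $w=\mathbf 1_A+\alpha$, so that $\alpha\le w\le2$ and $\mathbb Ew=2\alpha$. Put $y(t)=\mathbb E[w^{-5}|D_t|^6]$. Hölder's inequality, applied to $|D_t|=w^{5/6}\cdot w^{-5/6}|D_t|$, gives

$$
m_t^6\le(2\alpha)^5y(t),\qquad\text{and hence}\qquad \mathbb E[w^{-5}]\,m_t^6\le32\,y(t). \tag{4.3}
$$

Since $w$ is $\mathcal F_s$-measurable and $D_s=0$, the factor $w^{-5/6}$ can be moved inside the integrals over $[s,t]$ in (4.1). The Burkholder–Davis–Gundy inequality, (4.2) and (4.3) yield, for $t\ge s$,

$$
\begin{aligned}
y(t)&\le C\,\mathbb E\Big[w^{-5}\Big(\int_s^t\big(|D_r|^2+m_r^2+\mathbf 1_S(r)\big)dr\Big)^3\Big]\\
&\le C\int_s^t\big(y(r)+\mathbb E[w^{-5}]\,m_r^6\big)dr+C\varepsilon^3\,\mathbb E[w^{-5}\mathbf 1_A]\\
&\le C\int_s^ty(r)\,dr+C\varepsilon^3\alpha .
\end{aligned}
$$

By Gronwall's lemma, $y(t)\le C\varepsilon^3\alpha$. The first bound follows because $w\le2$, and the second follows from (4.3). ∎

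## 5 Main Estimate

The left-hand side of (3.4) is

$$
G_t=p_t\,\delta b(t)+q_t\,\delta\sigma(t)-\delta f(t)+\tfrac12P_t\,\delta\sigma(t)^2 .
$$

Let $\Lambda=1+|p|+|q|+|P|+|Q|$ and

$$
\rho(\varepsilon)=\varepsilon^{1/2}+\sup_{0\le a\le T-\varepsilon}\Big(\mathbb E\int_a^{a+\varepsilon}\Lambda_t^2\,dt\Big)^{1/2}.
$$

Since $\Lambda\in\mathcal H^2$, we have $\rho(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Also $|G|\le C\Lambda$ on $\Gamma_N$, so $G\mathbf 1_{\Gamma_N}$ is integrable. This section proves the following consequence of optimality.

**Proposition 5.1** *For all $0\le s<s+\varepsilon\le T$ and $A\in\mathcal F_s$,*

$$
\mathbb E\Big[\mathbf 1_A\int_s^{s+\varepsilon}G_t\mathbf 1_{\Gamma_N}(t)\,dt\Big]\le C\varepsilon\big(\mathbb P(A)^{7/6}+\rho(\varepsilon)\big). \tag{5.1}
$$

We may suppose that $\alpha=\mathbb P(A)>0$. Every error term will be controlled by the single process

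$$
R_t=z_t\big(z_t^2+m_t+\mathbf 1_S(t)\big),\qquad\text{where}\quad z_t=|D_t|+\|D_t\|_6 .
$$

Note that $|D_t|+m_t\le z_t$ and $\mathbf 1_S(T)=0$. We omit the time variable where possible.

**Lemma 5.2** *For $\phi=b,\sigma,f$,*

$$
\Delta\phi=\delta\phi\,\mathbf 1_S+O(z),\qquad \Delta\phi=\phi_xD+O(z^2+m+\mathbf 1_S), \tag{5.2}
$$

$$
\Delta\phi=\delta\phi\,\mathbf 1_S+\phi_xD+\tfrac12\phi_{xx}D^2+\tilde{\mathbb E}\big[\tilde\phi_\mu\tilde D+\tfrac12\tilde\phi_{y\mu}\tilde D^2\big]+O(R). \tag{5.3}
$$

*Formula (5.3) also holds for $\phi=h$ at $t=T$, without the first term on the right.*

*Proof* Fix $(t,\omega)$. Let $\psi=\phi(t,\cdot,\cdot,u^*_t)$, or $\psi=h$, and let $\mu^\lambda=\mathbb P_{X^*_t+\lambda D_t}$. By (3.1), changing the control from $u^*_t$ to $v$ at the point $(X^*+D,\mu^1)$ changes $\phi$ by $\delta\phi+O(z)$. Hence

$$
\Delta\phi=\big(\delta\phi+O(z)\big)\mathbf 1_S+I_1+I_2,
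$$

where $I_1=\psi(X^*+D,\mu^0)-\psi(X^*,\mu^0)$ and, by (2.1),

$$
\begin{aligned}
I_2&=\psi(X^*+D,\mu^1)-\psi(X^*+D,\mu^0)\\
&=\int_0^1\tilde{\mathbb E}\big[\partial_\mu\psi(X^*+D,\mu^\lambda;\tilde X^*+\lambda\tilde D)\,\tilde D\big]d\lambda .
\end{aligned}
$$

The bounds on the derivatives give $I_1=O(z)$, $I_1=\phi_xD+O(z^2)$ and $I_2=O(m)$. Since $|\delta\phi|\le N$ on $S$ and $z\mathbf 1_S\le z^2+\mathbf 1_S$, this proves (5.2).

For (5.3), Taylor's formula gives $I_1=\phi_xD+\frac12\phi_{xx}D^2+O(z^3)$. In the integral for $I_2$, replace $(X^*+D,\mu^\lambda)$ by $(X^*,\mu^0)$. The error is at most $Lzm$, because $|D|+W_2(\mu^\lambda,\mu^0)\le z$. Then insert

$$
\partial_\mu\psi(X^*,\mu^0;\tilde X^*+\lambda\tilde D)=\tilde\phi_\mu+\lambda\tilde\phi_{y\mu}\tilde D+O(\tilde D^2),
$$

integrate in $\lambda$, and use $\tilde{\mathbb E}|\tilde D|^3\le z^3$. ∎

*Proof of Proposition 5.1* We apply Itô's formula to $pD+\frac12PD^2$, using (3.2), (3.3) and (4.1). The integrand of $dW$ is

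$$
p\,\Delta\sigma+qD+PD\,\Delta\sigma+\tfrac12QD^2=O\Big(\Lambda\big(1+\sup_t|D_t|^2\big)\Big).
$$

Its $L^2(0,T)$ norm is integrable, since $\Lambda\in\mathcal H^2$ and $D\in\mathcal S^6$. The stochastic integral is therefore a martingale, and

$$
-\mathbb E\big[h^{(1)}D_T+\tfrac12h^{(2)}D_T^2\big]
=\mathbb E\int_0^T\big\{p\,\Delta b+q\,\Delta\sigma-H^{(1)}D-\tfrac12H^{(2)}D^2+K\big\}dt, \tag{5.4}
$$

where

$$
K=PD(\Delta b-b_xD)+QD(\Delta\sigma-\sigma_xD)+\tfrac12P(\Delta\sigma-\sigma_xD)(\Delta\sigma+\sigma_xD).
$$

By (5.2), the first two terms of $K$ are $O(\Lambda R)$. So is the third outside $S$, where $\Delta\sigma+\sigma_xD=O(z)$. On $S$ we have $\Delta\sigma\pm\sigma_xD=\delta\sigma+O(z)$, so the third term is $\frac12P\,\delta\sigma^2+O(\Lambda(z+z^2))$. Moreover, $z+z^2\le2(z+z^3)\le2R$ on $S$. Thus

$$
K=\tfrac12P\,\delta\sigma^2\,\mathbf 1_S+O(\Lambda R). \tag{5.5}
$$

Next, multiply (5.3) for $b,\sigma,f$ by $p,q,-1$ respectively, add, and take expectations. In the terms containing $\tilde{\mathbb E}$, exchange the roles of $\Omega$ and $\tilde\Omega$ by Fubini's theorem. For a.e. $t$ this gives

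$$
\begin{aligned}
&\mathbb E\big[p\,\Delta b+q\,\Delta\sigma-H^{(1)}D-\tfrac12H^{(2)}D^2\big]\\
&\qquad=\mathbb E\big[\Delta f+(p\,\delta b+q\,\delta\sigma-\delta f)\mathbf 1_S\big]+O(\mathbb E[\Lambda R]).
\end{aligned} \tag{5.6}
$$

In the same way, (5.3) for $h$ shows that the left-hand side of (5.4) is $-\mathbb E[\Delta h]+O(\mathbb ER_T)$. Substitute this, (5.5) and (5.6) into (5.4). Since $J(u^S)-J(u^*)=\mathbb E[\int_0^T\Delta f\,dt+\Delta h]$, we obtain

$$
\mathbb E\int_0^TG_t\mathbf 1_S(t)\,dt=J(u^*)-J(u^S)+O\Big(\mathbb ER_T+\mathbb E\int_0^T\Lambda_tR_t\,dt\Big). \tag{5.7}
$$

The left-hand side is that of (5.1), and $J(u^*)\le J(u^S)$. It remains to bound the error. By Proposition 4.1, for every $t\in[0,T]$,

$$
\|z_t^3+m_tz_t\|_2\le\|z_t\|_6^3+m_t\|z_t\|_6\le C\big(\varepsilon^{3/2}+\varepsilon\alpha^{7/6}\big).
$$

By the Cauchy–Schwarz inequality and $\mathbb E\int_0^T\Lambda_t^2dt<\infty$, this part of $R$ contributes at most a constant times $\varepsilon^{3/2}+\varepsilon\alpha^{7/6}$. The constant may be called $C$, since the standard a priori estimate for (3.2) and (3.3) bounds $\mathbb E\int_0^T\Lambda_t^2dt$ in terms of $L$ and $T$. The remaining part $z\mathbf 1_S$ of $R$ vanishes at $T$, and it contributes at most

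$$
\Big(\mathbb E\int_s^{s+\varepsilon}\Lambda_t^2\,dt\Big)^{1/2}\Big(\int_s^{s+\varepsilon}\|z_t\|_2^2\,dt\Big)^{1/2}\le C\varepsilon\rho(\varepsilon).
$$

This proves (5.1). ∎

## 6 Proof of Theorem 3.3

Consider the finite signed measure

$$
\nu(B)=\mathbb E\int_0^T\mathbf 1_B\,G\,\mathbf 1_{\Gamma_N}\,dt
$$

on $(0,T]\times\Omega$. Fix $0\le s<t\le T$ and $A\in\mathcal F_s$.

We first subdivide time. Cut $(s,t]$ into $n$ intervals of equal length. The event $A$ is measurable at the left endpoint of each, so (5.1) applies to all of them. Summing and letting $n\to\infty$, we get

$$
\nu\big((s,t]\times A\big)\le C\,\mathbb P(A)^{7/6}. \tag{6.1}
$$

We next subdivide the event. Let $\xi$ be $\mathcal F_0$-measurable and uniformly distributed. The function $a\mapsto\mathbb P(A\cap\{\xi\le a\})$ is continuous, so $A$ is a disjoint union of $n$ events in $\mathcal F_s$, each of probability $\mathbb P(A)/n$. Applying (6.1) to each of them gives

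$$
\nu\big((s,t]\times A\big)\le Cn\big(\mathbb P(A)/n\big)^{7/6}\le Cn^{-1/6}.
$$

Letting $n\to\infty$, we find $\nu((s,t]\times A)\le0$.

Finite disjoint unions of such rectangles form an algebra that generates the predictable $\sigma$-field on $(0,T]\times\Omega$. By the monotone class theorem, $\nu(B)\le0$ for every predictable set $B$. By Lebesgue's differentiation theorem, $G\mathbf 1_{\Gamma_N}$ agrees $dt\otimes d\mathbb P$-a.e. with the predictable process

$$
\limsup_{n\to\infty}\;n\int_{(t-1/n)^+}^tG_r\mathbf 1_{\Gamma_N}(r)\,dr .
$$

Taking for $B$ the set where this process is positive, we conclude that $G\le0$ a.e. on $\Gamma_N$. Finally, the sets $\Gamma_N$ increase to $[0,T]\times\Omega$. Hence $G\le0$, $dt\otimes d\mathbb P$-a.e., which is (3.4). ∎

**Remark 6.1** Let the state be $\mathbb R^d$-valued, let $U\subseteq\mathbb R^k$, and let $W=(W^1,\dots,W^\ell)$. Denote the columns of $\sigma$ by $\sigma^j$, and replace $H^{(2)}$ and $h^{(2)}$ by their symmetric parts. Equation (3.3) becomes the following equation for symmetric matrices:

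$$
dP=-\Big\{b_x^\top P+Pb_x+\sum_j\big((\sigma^j_x)^\top P\sigma^j_x+(\sigma^j_x)^\top Q^j+Q^j\sigma^j_x\big)+H^{(2)}\Big\}dt+\sum_jQ^jdW^j .
$$

Itô's formula for $\langle p,D\rangle+\frac12\langle PD,D\rangle$ gives (5.4), with products read as inner products and quadratic forms, and with

$$
\begin{aligned}
K={}&\langle PD,\Delta b-b_xD\rangle+\sum_j\langle Q^jD,\Delta\sigma^j-\sigma^j_xD\rangle\\
&+\tfrac12\sum_j\big\langle P(\Delta\sigma^j-\sigma^j_xD),\,\Delta\sigma^j+\sigma^j_xD\big\rangle .
\end{aligned}
$$

Lemma 5.2 applies to each component, and all the estimates are unchanged, except that $C$ also depends on the dimensions. Thus Theorem 3.3 holds with $\frac12\operatorname{tr}(\delta\sigma^\top P\,\delta\sigma)$ as the last term of (3.4). This is the extension indicated in [2, Remark 3.6].
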